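\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\bas}{\mathrm{Bas}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{On Descent Paths and Initial Basins in Neural Networks:\\ Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

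\begin{abstract}
The training objective of a neural network is non-convex, yet its geometry is often benign. Safran and Shamir proved that, under mild conditions and at any depth, a path from the initial weights to better weights can be turned into one along which the objective strictly decreases. Their proof rests on an implicit function theorem for non-differentiable maps. We prove the full result from one elementary inequality: if $\phi$ is convex, $\phi(0)=0$ and $\phi(1)=1$, then $|s-1|\le|\phi(s)-1|$ for all $s\ge0$. We also derive their four theorems on the initial basin of a two-layer ReLU network from a single short lemma, in two cases with better bounds.
\end{abstract}

\section{Introduction}

Neural networks are routinely trained by local search, although the function being minimized is far from convex. One way to approach this puzzle is to set algorithms aside and ask what the objective looks like from the starting point. \citet{SS16} gave two early answers. The first, which is our main subject, is their Theorem~1: a network that starts out worse than the zero predictor can, under a mild condition, be moved to any better attainable objective value along a strictly decreasing path. The second, their Theorems~2--5, is that a random two-layer network of sufficient width is likely to start in a basin with a small minimal value.

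In the first part of this paper (Sec.~\ref{sec:path}), we give a simpler proof of the path theorem. The path is the one devised by Safran and Shamir: follow a given path, and rescale the output layer so that the objective takes prescribed values. The difficulty is to show that the scaling factor is continuous. We observe that the relative error in the factor is at most the relative error that it causes in the objective. Continuity follows at once, and most of the steps of the original argument become unnecessary.

In the second part (Sec.~\ref{sec:two}), which is independent of the first, we treat the basin theorems. Their original proofs use five lemmas and five auxiliary claims. We use one lemma, which lets a single neuron do the work of several. For clustered data we also obtain a sharper bound, and avoid an estimate in the original proof that does not hold in general.

Our Theorems~1--5 are numbered as in \citep{SS16}, and each implies its counterpart. No result of that paper is used in our proofs. We do not revisit its supplementary results, such as the probability of starting above the zero predictor or the hard instance for a single neuron.

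We close with related work. The closest is \citep{SS16} itself, which contains the only complete proof of the path theorem that we know of. The survey of \citet{BGKP21} describes the same rescaling informally. \citet{VBB19} and \citet{Ng19} construct non-increasing paths from arbitrary points, but under width assumptions that the path theorem does not make. The inequality we use is textbook convexity. Similar reasoning underlies the continuity of the gauge of a convex body and the error bound of \citet{Ro75}, and only its application here is ours. As for the second part, the linearity of a ReLU neuron on a cone of fixed activation pattern is used in \citep{SS16} and is the basis of the convex reformulation of \citet{PE20}. Merging neurons within such a cone is explicit in \citep{WLP22,MSP22}. The union bound that we use is also in \citep{SS16}, and our proofs of Theorems~\ref{thm:single} and~\ref{thm:rank} are condensed forms of the originals. Later results on typical activation patterns, in other regimes, include \citep{KMTM23,KP24}.

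\section{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$ and $\relu{z}=\max\{0,z\}$. Vectors are in bold, and $\norm{\cdot}$ is the Euclidean norm.

\subsection{Networks and the Objective Function}

Fix training instances $\bx_1,\dots,\bx_m\in\R^d$ and a feedforward ReLU network with $k$ outputs, whose last layer is linear and has no bias. For weights $\Wcal$, let $P(\Wcal)\in\R^{m\times k}$ collect the predictions on the training instances. The objective is $L(P(\Wcal))$, where $L:\R^{m\times k}\to\R$ is convex, and therefore continuous. Sec.~\ref{sec:path} uses only two properties of the network: $P$ is continuous, and multiplying the last layer by $c$ multiplies $P$ by $c$.

Sec.~\ref{sec:two} concerns two-layer networks of width $n$ with scalar output and no biases. Given targets $y_t$ and a loss $\ell$ that is convex in its first argument, their objective is
\[
L_S(W,\bv)=\frac1m\sum_{t=1}^m\ell\Big(\sum_{i=1}^n v_i\relu{\inner{\bw_i,\bx_t}},\,y_t\Big).
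\]
We let $X$ be the matrix with rows $\bx_1,\dots,\bx_m$.

\subsection{Initialization Scheme and Basins}

The following is assumed throughout Sec.~\ref{sec:two}, as in \citep{SS16}.

\begin{assumption}
The initial vectors $\bw_1,\dots,\bw_n,\bv$ are independent. Each has a spherically symmetric distribution and is almost surely non-zero.
\end{assumption}

In particular, the signs $s_i=\sign(v_i)$ are independent, uniform on $\{-1,+1\}$, and independent of $W$. Almost surely $\inner{\bw_i,\bx_t}\ne0$ whenever $\bx_t\ne\mathbf0$. Define the convex cones
\[
K_i=\{\bu\in\R^d:\ \inner{\bu,\bx_t}\inner{\bw_i,\bx_t}\ge0\text{ for all }t\in[m]\}.
\]
The \emph{initial basin} is the set of $(W',\bv')$ with $\bw_i'\in K_i$ and $s_iv_i'\ge0$ for all $i$. It is the closure of the set of weights that have the initial sign pattern. We write $\bas(W,\bv)$ for the minimum of $L_S$ on this set, keeping the convention of \citep{SS16} that minimal values are attained.

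\section{Networks of Any Depth: A Strictly Decreasing Path}\label{sec:path}

We begin with the main result.

\begin{theorem}\label{thm:path}
Let $L$ be convex, and let $\Wcal^{(\lambda)}$, $\lambda\in[0,1]$, be a continuous path of weights for a network of any depth. Write $P_\lambda=P(\Wcal^{(\lambda)})$. Suppose that $L(P_1)<L(P_0)$, and that
\begin{enumerate}
\item for each $\lambda\in[0,1]$, some $c_\lambda\ge0$ satisfies $L(c_\lambda P_\lambda)\ge L(P_0)$;
\item $L(P_0)>L(\mathbf0)$.
\end{enumerate}
Then some continuous path leads from $\Wcal^{(0)}$ to a point of objective value exactly $L(P_1)$, with the objective strictly decreasing along it.
\end{theorem}

The original first condition asks for $L(c_\lambda P_\lambda)\ge L(P_0)+\epsilon$ with a fixed $\epsilon>0$. Our proof has no use for this margin.

To see the idea, normalize so that $L(\mathbf0)=0$, and take any prediction with a positive objective value. By convexity, scaling it up by one percent raises the objective by at least one percent, and scaling it down by one percent lowers the objective by at least one percent. So a scaling factor that gives nearly the right objective value is nearly the right factor. The factor chosen at one point of the path gives nearly the right value at nearby points, and this is continuity. The complete proof is in Appendix~\ref{app:path}.

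For comparison, the original proof extends the parameter range to $[-1,2]$, using the margin $\epsilon$ and a clipped path. It then shows that the scaling factor is unique, proves that the objective is locally one-to-one in the factor, invokes the implicit function theorem of \citet{Ku80}, and identifies the resulting local solutions with the global one. The single inequality (\ref{eq:key}) below replaces all five steps.

\section{Two-layer ReLU Networks}\label{sec:two}

To bound the basin value, we split a good predictor into simple terms, and look for an initial neuron that can supply each term. The same neuron may be chosen many times, so the terms do not compete with each other.

\begin{lemma}\label{lem:key}
In both parts, the indices $i(1),\dots,i(q)\in[n]$ need not be distinct.
\begin{enumerate}
\item[(a)] If $\bu_j\in K_{i(j)}$ for all $j\in[q]$, then some point of the initial basin predicts $\sum_j s_{i(j)}\relu{\inner{\bu_j,\bx_t}}$ on every $\bx_t$.
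\item[(b)] Fix numbers $z_1,\dots,z_q$ and sets $G_1,\dots,G_q\subseteq\R^d$ with $\pr{\bw_i\in G_j}\ge p$ for all $i,j$. With probability at least $1-q(1-p/2)^n$, there are indices such that $\bw_{i(j)}\in G_j$ and $s_{i(j)}|z_j|=z_j$ for all $j$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma}, and the four theorems below in Appendix~\ref{app:main}.

\subsection{Singleton Data}

An instance is a \emph{singleton} if it has exactly one non-zero coordinate. On such data, a network is determined by its values on the $2d$ signed coordinate vectors, so $2d$ terms suffice.

\begin{theorem}\label{thm:single}
Suppose that all instances are singletons, and let $\alpha$ be the minimum of $L_S$ over networks of width $n$. Then $\pr{\bas(W,\bv)\le\alpha}\ge1-2d(3/4)^n$.
\end{theorem}

\subsection{Data of Low Rank}

When some network fits the data exactly, we use one term for each of its neurons.

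\begin{theorem}\label{thm:low}
Consider the squared loss, with $\norm{\bx_t}\le1$ for all $t$. Suppose that a network $(W^*,\bv^*)$ of width $n$ has objective value zero, and that $|v_j^*|\norm{\bw_j^*}\le B$ for all $j$. For $\epsilon>0$ put
\[
R=\rank(X),\qquad \eta=\frac{\sqrt\epsilon}{nB},\qquad
p_\epsilon=\frac{\big(\eta\sqrt{1-\eta^2/4}\,\big)^{R-1}}{2\pi(R-1)},
\]
where $R\ge2$ and $\eta<2$, so that $p_\epsilon$ is defined and positive. If the initialized network has width $c\lceil n/p_\epsilon\rceil$ with $c\ge2$, then
\[
\pr{\bas(W,\bv)\le\epsilon}\ \ge\ 1-ne^{-cn}\ \ge\ 1-e^{-cn/2}.
\]
\end{theorem}

The original bound is $1-e^{-cn/4}$.

\subsection{Full-rank or Clustered Data}

For linearly independent instances, we use one term per instance.

\begin{theorem}\label{thm:rank}
Suppose that $\rank(X)=m$, and let $\alpha$ be the minimum of $L_S$ over networks of width $n$. Then $\pr{\bas(W,\bv)\le\alpha}\ge1-m(3/4)^n$.
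\end{theorem}

If each instance is replaced by a small cluster, we do the same at the cluster centers. We add a margin there, so that the signs remain correct throughout each cluster.

\begin{theorem}\label{thm:cluster}
Consider the squared loss. Let $\bc_1,\dots,\bc_k\in\R^d$ be linearly independent, and let $\sigma_{\max}\ge\sigma_{\min}>0$ be the extreme singular values of the matrix with these rows. Suppose that the instances are split into $k$ non-empty clusters such that
\begin{itemize}
\item cluster $j$ lies within distance $\delta_j\le\norm{\bc_j}/(3d^{3/2})$ of $\bc_j$;
\item $|y_t-y_{t'}|\le\gamma\norm{\bx_t-\bx_{t'}}$ whenever $\bx_t,\bx_{t'}$ share a cluster.
\end{itemize}
Let $\delta=\max_j\delta_j$, and let $\hat\by\in\R^k$ consist of one target from each cluster. Then
\[
\pr{\bas(W,\bv)\le\delta^2\Big(4\sqrt n\,\frac{\sigma_{\max}}{\sigma_{\min}^2}\norm{\hat\by}+2\gamma\Big)^2}\ \ge\ 1-k(5/6)^n.
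\]
\end{theorem}

The original theorem gives $\bas(W,\bv)=O(\delta^2)$ with probability at least $1-d(7/8)^n$, with a constant that is quadratic in $n$. Its condition on the radii implies ours, because $2\sin\big(\sqrt{2\pi}/(16d^{3/2})\big)<1/(3d^{3/2})$. In Appendix~\ref{app:cluster} we also recover the explicit constant from its proof.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

(a) Take $v_i'=s_i$ and $\bw_i'=\sum_{j:\,i(j)=i}\bu_j\in K_i$, where an empty sum is $\mathbf0$. For fixed $i$ and $t$, the numbers $\inner{\bu_j,\bx_t}$ with $i(j)=i$ are all non-negative or all non-positive. The ReLU is additive on such numbers, which gives the stated prediction.

(b) For a fixed $j$, the neurons meet both requirements independently, each with probability at least $p/2$. So all of them fail with probability at most $(1-p/2)^n$. Now sum over $j$. \qed

\section{Proofs of Main Theorems}\label{app:main}

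\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

Subtracting a constant from $L$, assume that $L(\mathbf0)=0$, and put $b=L(P_1)$. Since $L(P_0)>\max\{0,b\}$, we can let $a_\lambda$ decrease linearly and strictly from $a_0=L(P_0)$ to some $a_1>\max\{0,b\}$. By condition~1 and the intermediate value theorem, for each $\lambda$ there is an $r_\lambda>0$ with
\[
L(r_\lambda P_\lambda)=a_\lambda.
\]
Choose any such numbers, taking $r_0=1$.

The convex function $\phi(s)=L(s\,r_\lambda P_\lambda)/a_\lambda$ has $\phi(0)=0$ and $\phi(1)=1$. Hence $\phi(s)\le s$ for $0\le s\le1$, and $\phi(s)\ge s$ for $s\ge1$. In both cases $|s-1|\le|\phi(s)-1|$. For $\mu\in[0,1]$ and $s=r_\mu/r_\lambda$, this reads
\begin{equation}\label{eq:key}
\left|\frac{r_\mu}{r_\lambda}-1\right|\ \le\ \left|\frac{L(r_\mu P_\lambda)}{a_\lambda}-1\right|.
\end{equation}
Fix $\mu$ and let $\lambda\to\mu$. The right side tends to $|L(r_\mu P_\mu)/a_\mu-1|=0$, so $r_\lambda\to r_\mu$. Therefore, multiplying the last layer of $\Wcal^{(\lambda)}$ by $r_\lambda$ gives a continuous path from $\Wcal^{(0)}$, with strictly decreasing objective value $a_\lambda$.

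From the end of this path, move the factor from $r_1$ towards $1$. The objective $g(t)=L\big(((1-t)r_1+t)P_1\big)$ is convex, with $g(0)=a_1>b=g(1)$. Stop at the first time $T$ at which $g(T)=b$. For $0\le t<t'\le T$ we have $g(t)>b$, and so
\[
g(t')\ \le\ g(t)-\frac{t'-t}{T-t}\,\big(g(t)-b\big)\ <\ g(t).
\]
Thus the objective keeps decreasing strictly until it equals $L(P_1)$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Let $\bff_1,\dots,\bff_{2d}$ be the coordinate vectors and their negatives. Let $N^*$ be the function computed by an optimal network, and put $z_j=N^*(\bff_j)$. Each $\bx_t$ is a positive multiple of some $\bff_j$, so positive homogeneity gives $N^*(\bx_t)=\sum_jz_j\relu{\inner{\bff_j,\bx_t}}$.

Apply Lemma~\ref{lem:key}(b) with $G_j=\{\bw:\inner{\bw,\bff_j}>0\}$ and $p=1/2$. Every instance is parallel or orthogonal to $\bff_j$, so $\bu_j=|z_j|\bff_j$ lies in $K_{i(j)}$. By Lemma~\ref{lem:key}(a), the basin contains a network that agrees with $N^*$ on the data. \qed

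\subsection{Proof of Theorem~\ref{thm:low}}

Let $\Pi$ be the orthogonal projection onto the span $U$ of the data. Replacing each $\bw_j^*$ by $\Pi\bw_j^*$ changes no prediction, so we can write
\[
y_t=\sum_{j=1}^nz_j\relu{\inner{\bff_j,\bx_t}}
\]
with unit vectors $\bff_j\in U$ and $|z_j|\le B$. Put $\omega(\bw)=\Pi\bw/\norm{\Pi\bw}$ and $G_j=\{\bw:\norm{\omega(\bw)-\bff_j}\le\eta\}$.

The vector $\omega(\bw_i)$ is uniform on the unit sphere of $U$, so its angle $\xi\in[0,\pi]$ with $\bff_j$ has density proportional to $\sin^{R-2}\xi$. Distance $\eta$ corresponds to the angle $\theta=2\arcsin(\eta/2)$, for which $\sin\theta=\eta\sqrt{1-\eta^2/4}$. Bounding the numerator as in \citep{SS16},
\[
\pr{\bw_i\in G_j}=\frac{\int_0^\theta\sin^{R-2}\xi\,d\xi}{\int_0^\pi\sin^{R-2}\xi\,d\xi}
\ge\frac1\pi\int_0^\theta\sin^{R-2}\xi\,\cos\xi\,d\xi=\frac{\sin^{R-1}\theta}{\pi(R-1)}=2p_\epsilon.
\]
So Lemma~\ref{lem:key}(b) supplies indices $i(j)$, except with probability at most $n(1-p_\epsilon)^{cn/p_\epsilon}\le ne^{-cn}\le e^{-cn/2}$. Apply Lemma~\ref{lem:key}(a) to $\bu_j=|z_j|\,\omega(\bw_{i(j)})\in K_{i(j)}$. As the ReLU is $1$-Lipschitz and $\norm{\bx_t}\le1$, every prediction is within $nB\eta=\sqrt\epsilon$ of its target. \qed

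\subsection{Proof of Theorem~\ref{thm:rank}}

Let $z_j$ be the prediction of an optimal network on $\bx_j$, for $j\in[m]$. Apply Lemma~\ref{lem:key}(b) with $G_j=\{\bw:\inner{\bw,\bx_j}>0\}$ and $p=1/2$. By linear independence, there is a vector $\bu_j$ with $\inner{\bu_j,\bx_j}=|z_j|$ that is orthogonal to all other instances. It lies in $K_{i(j)}$, so by Lemma~\ref{lem:key}(a) the basin contains a network with predictions $z_1,\dots,z_m$. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

Put $\rho=1/(3d^{3/2})$ and $E=4\sqrt n\,\delta\norm{\hat\by}\sigma_{\max}/\sigma_{\min}^2$. The targets in cluster $j$ are within $2\gamma\delta$ of $\hat y_j$. It therefore suffices to find a point of the basin whose predictions on each cluster $j$ are within $E$ of $\hat y_j$.

If $2\delta\sqrt k>\sigma_{\min}$, the zero network will do. Indeed, $\delta\le\rho\sigma_{\max}$ and $k\rho\le1$ give $\sigma_{\min}^2<4k\delta^2\le4\delta\sigma_{\max}$, and hence $\norm{\hat\by}\le E$. So assume that $2\delta\sqrt k\le\sigma_{\min}$.

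\paragraph{Choosing the neurons.}
Say that $\bw$ \emph{cuts} cluster $j$ if $|\inner{\bw,\bc_j}|\le\rho\norm{\bw}\norm{\bc_j}$. If it does not, then $\inner{\bw,\bx_t}$ has the sign of $\inner{\bw,\bc_j}$ throughout the cluster. Like \citet{SS16}, we use only neurons that cut no cluster.

Cutting depends only on the direction of $\bw$, so to bound its probability we may take $\bw$ to be standard Gaussian. Let $g$ be its coordinate along $\bc_j$, and let $\mathbf g'$ be its orthogonal component. Cutting means that $|g|\le\rho\norm{\mathbf g'}/\sqrt{1-\rho^2}$. Since $g$ is independent of $\mathbf g'$ and has density at most $1/\sqrt{2\pi}$, this has probability at most
\[
\sqrt{\frac2\pi}\cdot\frac{\rho\,\mathbb E\norm{\mathbf g'}}{\sqrt{1-\rho^2}}\ \le\ \rho\sqrt d\ =\ \frac1{3d}.
\]
Let $G_j$ be the set of $\bw$ that cut no cluster and satisfy $\inner{\bw,\bc_j}>0$. A union bound over the $k\le d$ clusters and the symmetry $\bw\mapsto-\bw$ give $\pr{\bw_i\in G_j}\ge1/3$. With probability at least $1-k(5/6)^n$, Lemma~\ref{lem:key}(b) now supplies indices $i(j)$ for $z_j=\hat y_j$.

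\paragraph{Choosing the weights.}
Define $\bh_i\in\R^k$ by $h_{ij}=|\hat y_j|$ if $i(j)=i$, and $h_{ij}=0$ otherwise. Then $\sum_is_i\bh_i=\hat\by$ and $\sum_i\norm{\bh_i}^2=\norm{\hat\by}^2$. Put $\tau_i=2\delta\norm{\bh_i}/\sigma_{\min}$, and let $\bu_i$ be the solution of least norm to
\[
\inner{\bu_i,\bc_j}=h_{ij}+\tau_i\,\sign\inner{\bw_i,\bc_j},\qquad j\in[k].
\]
Then $\norm{\bu_i}\le(\norm{\bh_i}+\tau_i\sqrt k)/\sigma_{\min}\le2\norm{\bh_i}/\sigma_{\min}$. So for $\bx_t$ in cluster $j$, we have $|\inner{\bu_i,\bx_t-\bc_j}|\le\tau_i$. If neuron $i$ was not chosen, then $\bh_i$ and $\bu_i$ vanish. If it was chosen, then it cuts no cluster, and
\begin{align*}
\inner{\bw_i,\bx_t}>0\quad&\Longrightarrow\quad h_{ij}\le\inner{\bu_i,\bx_t}\le h_{ij}+2\tau_i,\\
\inner{\bw_i,\bx_t}<0\quad&\Longrightarrow\quad h_{ij}=0\ \text{ and }\ \inner{\bu_i,\bx_t}\le0.
\end{align*}
In every case $\bu_i\in K_i$, and $\relu{\inner{\bu_i,\bx_t}}$ is within $2\tau_i$ of $h_{ij}$. The network with weights $(\bu_i,s_i)_{i\in[n]}$ thus lies in the basin. By Cauchy--Schwarz, its predictions on cluster $j$ differ from $\hat y_j$ by at most
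\[
2\sum_i\tau_i\ \le\ \frac{4\sqrt n\,\delta\norm{\hat\by}}{\sigma_{\min}}\ \le\ E.
\]
This proves the theorem. \qed

\paragraph{Comparison with the original bound.}
The explicit bound in \citep{SS16} has $(1+B/c)n$ in place of $4\sqrt n$, where $\norm{\bx_t}\le B$ and $\norm{\bc_j}\ge c$. The condition on the radii gives $B/c\ge2/3$, so our bound is at least as good when $n\ge6$. When $n\le5$ and $d\ge2$, the original probability bound $1-d(7/8)^n$ is negative. When $d=1$, give neuron $i(1)$ the input weight $|\hat y_1|/c_1$ and output weight $s_{i(1)}$, and set the others to zero. The predictions are then within $\delta|\hat y_1|/|c_1|$ of $\hat y_1$, which gives the bound with factor $1$. So the original explicit bound follows in all cases.

The margins $\tau_i$ replace a step in Lemma~9 of \citep{SS16}, which moves an interpolating vector $\tilde\bw$ into $K_i$ at a claimed cost of at most $\delta\norm{\tilde\bw}/c$. That estimate can fail when several clusters constrain the move. For example, take the coordinate vectors $\mathbf e_j$ as centers, the instances $\mathbf e_1$ and $\mathbf e_j-\delta\mathbf e_1$ for $2\le j\le k$, and $\bw_i=(1,\dots,1)$. The distance from $\tilde\bw=\mathbf e_1$ to $K_i$ is then asymptotic to $\delta\sqrt{k-1}$ as $\delta\to0$. As the proof above shows, the theorem itself is unaffected.

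\end{document}
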